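# Identification of *DFA* in any data-independent order: a proof by rewriting

Claude

*Autonomous unpublished manuscript*

## Abstract.

De la Higuera, Oncina and Vidal showed that greedy state merging identifies deterministic finite automata from polynomial time and data, for every order of the merges that does not depend on the data. We give a short, self-contained proof. States are named by strings, so that reading a string amounts to rewriting it, and a correct merge is a rule that preserves membership in the target language. The proof needs no minimal automaton, no map from the hypothesis to the target, and no tool beyond the pigeonhole principle. The same argument yields their theorem on data-dependent orders.

**Keywords:** *DFA*, state merging, characteristic sets, prefix rewriting.

## Introduction

A deterministic finite automaton (*DFA*) can be recovered in polynomial time from any sample that includes a suitable small set of examples. This is due to Gold [G78]. Oncina and García [OG92] obtained the same guarantee for *RPNI*, an algorithm in the tradition of [TB73] that merges states whenever the sample permits. De la Higuera, Oncina and Vidal [HOV96, Theorem 1] then showed that the order used by *RPNI* can be replaced by any polynomial data-independent one.

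The role of the order was studied further by García, López and Vázquez de Parga [GLV12]. Bohn and Löding carried the method to infinite words [BL21] and gave a version whose parameter is the consistency test [BL24].

This paper gives a simpler proof of the theorem of [HOV96]. The algorithm consults its sample for three purposes only: to stop, to test a merge, and to label states. One lemma, about a single automaton, shows that a few examples make all three answers depend on the target language alone. The rest of the sample is then invisible to the algorithm, and the theorem follows.

The ingredients have known sources. Running the algorithm against the target, blocking each wrong merge by a pair of examples, and counting tested triples all come from [HOV96]. Naming states by strings and forming examples from a prefix and a separating suffix go back to [G78], [A87] and [OG92]. Replacing a prefix by the name of the state it reaches is the device Rivest and Schapire [RS93] use to analyse counterexamples. Replaying an idealised learner from a sample is also standard; see [BL21, Proposition 13]. Our contribution is the simplification obtained by combining them.

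## 1) Definitions

Fix a finite alphabet $\Sigma$ and write $\lambda$ for the empty string. The transition function $\delta$ of a *DFA* may be partial; the automaton is *complete* when $\delta$ is total. A string is *readable* if its whole path from the initial state exists. Unreadable strings are rejected.

A *sample* $S=\langle S^+,S^-\rangle$ is a pair of disjoint finite sets of strings. Its *size* is the total length of these strings, and it *contains* a set $C$ if $C\subseteq S^+\cup S^-$. It is a *sample of* $L$ if $S^+\subseteq L$ and $S^-\cap L=\emptyset$. The following is the criterion used in [HOV96].

**Definition 1** An algorithm is a *polynomial inference algorithm* for *DFA* if:

1) on every sample it returns, in time polynomial in the size of the sample, a *DFA* that accepts all of $S^+$ and none of $S^-$;
2) for every *DFA* with $n$ states and language $L$ there is a *characteristic set* $C$, of total length polynomial in $n$, such that on every sample of $L$ containing $C$ the output recognises $L$.

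Throughout, the target $L$ is given by a *DFA* $M$ with $n$ states, not necessarily minimal. We take $M$ complete, which costs at most one extra state.

A string $z$ *separates* $s$ and $t$ if exactly one of $sz$, $tz$ lies in $L$. We write $s\equiv t$ if no string separates them. Let $e(s,t)$ be the first separating string in length-lexicographic order, or $\lambda$ if $s\equiv t$. The automaton $M$ is used only for two pigeonhole bounds.

- **(P1)** *At most $n$ strings can be pairwise inequivalent.* Indeed, strings that reach the same state of $M$ are equivalent.
- **(P2)** *$|e(s,t)|<n^2$.* Otherwise the pair of states reached in $M$ by $sy$ and $ty$ would be the same for two prefixes $y$ of $e(s,t)$. Deleting the part between them would give a shorter separating string.

## 2) The general algorithm and its convergence

The algorithm grows an automaton $A$ with state set $Q$, one transition at a time. We name the initial state $\lambda$, and we name $ux$ the state created as the target of $\delta(u,x)$. Thus $Q$ is closed under prefixes, and reading $u\in Q$ leads to the state $u$.

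While reading a string, write the current state followed by the unread letters. Taking a transition $\delta(u,x)=v$ then rewrites
$$uxz\ \longrightarrow\ vz .$$
Let $A(w)$ be the string left when the reading of $w$ stops. If $w$ is readable, $A(w)$ is the state it reaches. In all cases the stopping state is the longest prefix of $A(w)$ in $Q$. So $A(s)=A(t)$ says that $s$ and $t$ stop in the same state with the same unread suffix, in which case no extension of $A$ can tell them apart. Accordingly, $A$ is *consistent* with $S$ if
$$A(S^+)\cap A(S^-)=\emptyset .$$

At any moment, $F^+$ and $F^-$ denote the sets of states reached by the readable strings of $S^+$ and of $S^-$. The set $\mathrm{Tested}(u,x)$, initially empty, holds the targets already refused for $\delta(u,x)$. In this notation the algorithm of [HOV96] reads as follows.

**Algorithm *DFAinfer*($\phi$)**

```
Q ← {λ};  δ ← ∅
while some string of S is not readable do
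    ⟨u, x, v⟩ ← φ(A)
    if A with δ(u,x) = v added is consistent with S
        then δ(u,x) ← v                      {merge accepted}
        else add v to Tested(u,x)            {merge refused}
             if Tested(u,x) = Q
                 then add ux to Q;  δ(u,x) ← ux
return A, with final states F⁺
```

The function $\phi$ is assumed *admissible*: it returns $u,v\in Q$ and $x\in\Sigma$ with $\delta(u,x)$ undefined and $v\notin\mathrm{Tested}(u,x)$. Such a triple exists whenever $A$ is incomplete, and no triple is returned twice. The function is *data-independent* if it has no access to $S$. It may inspect $A$, the order in which states were created and the table Tested; we even let it inspect $F^+$ and $F^-$. It is *polynomial* if it runs in polynomial time.

### Example 1

Let $Q=\{\lambda,a,b\}$, with two accepted merges $\delta(a,a)=b$ and $\delta(b,a)=\lambda$. With a dot after the current state, the reading of $aaabb$ is
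$$\lambda\cdot aaabb\ \to\ a\cdot aabb\ \to\ b\cdot abb\ \to\ \lambda\cdot bb\ \to\ b\cdot b .$$
Hence $A(aaabb)=bb=A(bb)$, and $A$ is inconsistent with any sample that gives these two strings opposite signs.

Call $A$ *sound* if $ux\equiv v$ for each of its transitions $\delta(u,x)=v$. Let $C(Q)$ consist of the strings
$$u,\qquad ux,\qquad ux\,e(ux,v),\qquad v\,e(ux,v)\qquad\qquad(u,v\in Q,\ x\in\Sigma).$$

**Lemma 1**

Let $A$ be sound, and let $S$ be a sample of $L$ containing $C(Q)$. Then:

- **(a)** all strings of $S$ are readable *iff* $A$ is complete;
- **(b)** a proposed merge $\langle u,x,v\rangle$ is accepted *iff* $ux\equiv v$;
- **(c)** $F^+=Q\cap L$ and $F^-=Q\setminus L$.

Moreover, if $A$ is complete, it recognises $L$.

**Proof**

By the definition of $\equiv$, a step $uxz\to vz$ of a sound automaton does not change membership in $L$. So every sound automaton satisfies
$$w\in L\iff A(w)\in L. \tag{$*$}$$

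(a) If $A$ is complete, every string is readable. If $\delta(u,x)$ is undefined, the sample string $ux$ is not.

(b) Let $A'$ be $A$ with the new transition. If $ux\equiv v$, then $A'$ is sound. By $(*)$ it sends $S^+$ into $L$ and $S^-$ outside $L$, so it is consistent. If $ux\not\equiv v$, put $e=e(ux,v)$. The sample strings $uxe$ and $ve$ have opposite signs. But $A'(uxe)=A'(ve)$, since $ux$ and $v$ both lead to the state $v$.

(c) By $(*)$, $F^+\subseteq Q\cap L$ and $F^-\subseteq Q\setminus L$. Equality holds because each state $u$ is reached by the sample string $u$.

Finally, a complete $A$ accepts $w$ *iff* $A(w)\in Q\cap L$, that is, by $(*)$, *iff* $w\in L$. •

**Theorem 1** [HOV96]

If $\phi$ is polynomial and data-independent, then *DFAinfer*($\phi$) satisfies both conditions of Definition 1.

**Proof**

*Condition 1.* Let $S$ be any sample, of size $m$. The automaton is always consistent: initially $A(w)=w$, merges are tested, and creating a state changes no value $A(w)$. On exit all sample strings are readable, so the output accepts $S^+$ and rejects $S^-$.

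A merge $\langle u,x,v\rangle$ can be refused only if it would change $A(w)$ for some sample string $w$. The reading of this $w$ stops at $u$ in front of $x$, so creating $ux$ lets one more letter of the sample be read. Hence at most $m$ states are created. As no triple is tried twice, there are at most $|\Sigma|(m+1)^2$ passes, each taking polynomial time.

*Condition 2.* Define the *ideal run* by replacing the three uses of the sample with the right-hand sides of Lemma 1: stop when $A$ is complete, accept a merge when $ux\equiv v$, and take $F^+=Q\cap L$ and $F^-=Q\setminus L$. Since $\phi$ is data-independent, this run is determined by $\phi$ and $L$.

Its automaton is always sound, and it creates a state $ux$ only when $ux$ is inequivalent to every existing state. By (P1) it therefore has at most $n$ states, and so it halts, with a complete automaton. Let $U$ be its last state set. Being closed under prefixes, $U$ has only strings shorter than $n$. By (P2), $C(U)$ consists of at most $4|\Sigma|n^2$ strings, each shorter than $n^2+n$.

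Now run the algorithm on any sample of $L$ containing $C(U)$. As long as this run agrees with the ideal run, $A$ is sound and $C(Q)\subseteq C(U)$, so Lemma 1 applies. The two runs then have the same labels and make the same decision about stopping. If they continue, they get the same triple from $\phi$ and give it the same verdict. By induction they coincide. The output is thus complete and sound, and by Lemma 1 it recognises $L$. •

### Example 2

Let $L$ consist of the strings over $\{a,b\}$ whose numbers of $a$'s and $b$'s agree modulo 3. With the breadth-first order, the ideal run gives $U=\{\lambda,a,b\}$ and the rules $aa\to b$, $ab\to\lambda$, $ba\to\lambda$, $bb\to a$. The set $C(U)$ has positive strings $\lambda, ab, ba, aaa$ and negative strings $a,b,aa,bb,bba$.

## 3) Data-dependent orders

Lemma 1 does not mention $\phi$, so it also gives the second theorem of [HOV96].

**Theorem 2** [HOV96]

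Let $S$ be a sample of $L$ containing all strings shorter than $n^2+n$. For every admissible $\phi$, data-dependent or not, the output of *DFAinfer*($\phi$) on $S$ recognises $L$.

**Proof**

Suppose that so far each merge has been accepted exactly when $ux\equiv v$. As in the ideal run, $A$ is sound and has at most $n$ states, so $S$ contains $C(Q)$. By Lemma 1(b) the next merge is decided in the same way. Hence Lemma 1 applies throughout. The run halts, because the count of passes above used only admissibility. Its output is complete by Lemma 1(a), and therefore recognises $L$. •

## 4) Comparison with the original proof

*What is removed.* The proof in [HOV96] passes to the minimal automaton and treats the states of the hypothesis as states of that automaton, which presupposes an embedding maintained along the run. It quotes Nerode's theorem and a bound on separating suffixes. It enlarges the sample during the run, and must then argue that earlier merges survive. Its second theorem has a separate construction, whose correctness is sketched.

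Here the sample is given by one formula. The observation $(*)$ accounts for the acceptance of good merges, the labels and the correctness of the output, and one lemma serves both theorems.

*Stopping and labels.* The set built in [HOV96] records refused merges only, which can let the algorithm stop too early. For $L=\{a,b\}^*$ that set is empty, yet the breadth-first algorithm returns $a^*$ on $\langle\{a\},\emptyset\rangle$. The strings $u$ and $ux$ in $C(Q)$ fill this small gap.

*The consistency test.* In [HOV96] the test is specified as the absence of inconsistency, and the worked example applies it as we do. The shortcut suggested there, which looks only for opposite examples that pass through the two sides of the merge with a common suffix, is weaker. With a loop on $b$ at the initial state and $S=\langle\{ab\},\{\lambda\}\rangle$, it would allow a loop on $a$ and violate condition 1. We have therefore followed the specification. The proof of condition 2 holds for either test, since the pair in Lemma 1(b) has the special form.

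*The size of the set.* Nothing is lost quantitatively. Moore [M56] showed that two inequivalent states of a complete $n$-state *DFA* are separated by a string shorter than $n$. Quoting this in place of (P2) shows that the same set $C(U)$ has total length $O(|\Sigma|n^3)$, as the original construction does. Neither theorem needs this refinement.

## 5) Conclusions

Polynomial identification by state merging rests on one fact: correct merges rewrite strings without changing their membership in the target. Data-independence is used only to fix the names of the states before the sample is chosen. When the names are fixed, polynomially many examples suffice. When they are not, providing examples for all possible names gives identification in the limit.
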